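\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tn}{\tilde{\nabla}}

\begin{document}
\title{Bits Freezing Revisited: Corrected Convergence Bounds via One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Bits Freezing (FedBiF) trains quantized weights through real-valued virtual bits. Its analysis states a convex and a non-convex convergence bound, each decreasing exponentially with the bit width $m$. However, both are false for the update rule as written, so they have no proof at full strength. Each is a standard bound multiplied by $\kappa=P/2^{m+1}$, where $P$ bounds the weights, and the assumptions do not justify this factor.
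In this paper, we correct both theorems and derive them in a few lines from one descent inequality. The correct factor is the chain-rule factor $\gamma$ that the backward pass discards. The stated bounds follow with all their constants when $\gamma\le\kappa$ in the convex case, and when $\max(\gamma,\gamma^2)\le\kappa$ in the non-convex case. Counterexamples show that the first condition is necessary up to a factor $\sqrt2$ and that the second is exactly necessary. We also show that, with the actual step function and all bits activated, the error floor need not decrease with $m$ at all.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In federated learning~\cite{fedavg}, clients keep their data and exchange model parameters with a server over many rounds. These exchanges are costly, which makes quantization attractive. FedBiF~\cite{fedbif} stores each weight in $m$ bits, and lets a client train and upload one of them per round. A bit is trained by applying stochastic gradient descent (SGD) to a real number, its virtual bit. The method is supported by two theorems on the case in which all bits are trained together, one for convex and one for non-convex losses.

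However, a difficulty appears as soon as one tries to simplify their proofs. The iteration analyzed in~\cite{fedbif} is ordinary SGD on smooth functions of the virtual bits. The weight bound $P$ plays no part in it, yet both stated bounds tend to zero with $P$. They already fail for $m=4$ and $P=1$.

To resolve this, we keep track of the scale of the gradient. A straight-through backward pass~\cite{ste} drops a factor from the chain rule. We call this factor $\gamma$, so that $\gamma=1$ is the update as written, and analyze every $\gamma>0$ at once. We thus do not prove the unrestricted statements of~\cite{fedbif}. We prove them under a condition on $\gamma$, and show that such a condition is unavoidable.

This paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We give one short proof of both corrected theorems. It consists of the descent inequality and a telescoping sum, and is contained in Appendix~\ref{app:main}.
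\item We recover the stated non-convex bound for exactly those $(m,d,P,\gamma)$ for which it is valid, and the stated convex bound up to a factor $\sqrt2$ in the range of $\gamma$. Here $d$ is the number of weights.
\item We exhibit a conserved quantity of bits freezing with all bits activated. It can keep a weight out of a quarter of its range, however large $m$ is.
\end{itemize}

\section{Related Work}\label{sec:related}
\subsection{Convergence of Quantized Training}
The closest earlier result is Theorem~3 of H.~Li et al.~\cite{li2017training} on BinaryConnect~\cite{binaryconnect}, whose setting is adopted in~\cite{fedbif}. Our Theorem~\ref{thm:1} is a rescaled form of that result, apart from the constant in the $G^2$ term, and we do not claim the estimate as new. Their proof is the simplest earlier one that we know. It expands the squared distance to a minimizer, separates the rounding error, and then refers to the summation in the proof of their Theorem~2. It covers convex losses only. In contrast, our argument handles both cases with the same inequality, and its sums telescope term by term. The saving is modest, since their argument is already elementary. The arXiv source of~\cite{fedbif} refers to an appendix that it does not contain, so we could not compare with that proof.

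Bai et al.~\cite{proxquant} characterize the fixed points of BinaryConnect and show that it can fail to converge. Recently, Eamaz~\cite{eamaz} bounded the excess loss of the deployed weights of one trained layer by a multiple of the squared grid spacing. These works use one latent variable per weight. The obstruction in Section~\ref{sec:step} arises because bits freezing uses several.

\subsection{Stochastic Gradient Methods with Bias}
Our tools are classical. Analyzing a stochastic iteration through an arbitrary smooth potential goes back to Polyak and Tsypkin~\cite{polyak}; see~\cite{karimi,ajalloeian} for finite-time results with bias. Taking the loss as the potential is the standard non-convex argument~\cite{ghadimi}. Our shift of the convex potential by a constant is a compact substitute for the summation by parts of Zinkevich~\cite{zinkevich}. Proposition~\ref{prop:quadratic} uses the idea of Devolder et al.~\cite{devolder} that a gradient taken at a shifted point costs only the square of the shift.

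\section{Preliminaries}\label{sec:preliminaries}
\subsection{Bits Freezing}
Let $h(v)=1$ for $v>0$ and $h(v)=0$ otherwise. With quantization step $\alpha$, the virtual bits $v_0,\dots,v_{m-1}$ encode the weight
\begin{equation}\label{eq:g}
g(\bv)=\alpha\Big(\sum_{i=0}^{m-1}2^i h(v_i)-2^{m-1}\Big).
\end{equation}
The server sets $\alpha=\Vert\mathbf{w}\Vert_\infty/2^{m-1}$ from the current weights $\mathbf{w}$. The backward pass replaces each $\partial g/\partial v_i$ by $1$. For a model with $d$ weights, the virtual bits form an array $\bv\in\mathbb{R}^{m\times d}$, on which we use the Euclidean norm. Table~\ref{tab:notation} lists the other symbols.

\begin{table}[!htbp]
\centering
\caption{Symbols Used in the Analysis.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\ \midrule
$G,\ L$ & Gradient bound and smoothness constant.\\
$D,\ P$ & Diameter of the virtual bits and bound on the weights.\\
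$c,\ T$ & Learning rate constant and number of steps.\\
$\gamma$ & Factor discarded by the backward pass.\\
$\kappa$ & Factor in the stated bounds, $P/2^{m+1}$.\\
$\rho$ & Rounding radius, $\sqrt{md}\,P/2^m$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Stated Bounds}
Let $f_1,\dots,f_n$ be differentiable losses on $\mathbb{R}^{m\times d}$. In~\cite{fedbif} their number is also written $m$; we allow any $n$. Let $F=\frac1n\sum_i f_i$ have a minimizer $\bv^*$. The initial point is fixed, and is called $\bv^1$ in the convex case and $\bv^0$ in the non-convex case. With $\bar{\bv}^T=\frac1T\sum_{t=1}^T\bv^t$ and $\Delta=F(\bv^0)-F(\bv^*)$, define the errors
\begin{align*}
\mathcal{E}_1&=\E\big[F(\bar{\bv}^T)-F(\bv^*)\big],\\
\mathcal{E}_2&=\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla F(\bv^t)\Vert^2 .
\end{align*}
Theorems~1 and~2 of~\cite{fedbif} assert that $\mathcal{E}_1\le B_1$ for convex losses with $\eta^t=c/\sqrt t$, and that $\mathcal{E}_2\le B_2$ with $\eta^t=c/\sqrt T$, where
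\begin{align}
B_1&=\frac{D^2P+2c^2G^2P}{c\sqrt T\,2^{m+2}}+\frac{\sqrt{md}\,LDP^2}{2^{2m+1}}\notag\\
&=\kappa\Big(\frac{D^2+2c^2G^2}{2c\sqrt T}+LD\rho\Big),\label{eq:B1}\\
B_2&=\frac{2P\Delta+PLG^2c^2}{2^{m+2}c\sqrt T}+\frac{P^2GL\sqrt{md}}{2^{2m+1}}\notag\\
&=\kappa\Big(\frac{\Delta}{c\sqrt T}+\frac{cLG^2}{2\sqrt T}+LG\rho\Big).\label{eq:B2}
\end{align}
In the second statement we have restored a missing $\nabla$ and a missing plus sign.

Two readings make these statements empty, and we use neither. First, the diameter assumption of~\cite{fedbif} ranges over all of $\mathbb{R}^{m\times d}$ and cannot hold there, so we impose it on the iterates and the minimizer. Second, a loss of the form $\ell(g(\bv))$ takes finitely many values, and is differentiable everywhere only if it is constant. The $f_i$ must therefore be smooth surrogates. We return to the true step function in Section~\ref{sec:step}.

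\section{Methodology}\label{sec:met}
Section~\ref{sec:update} defines the iteration that we analyze, and Section~\ref{sec:convergence} gives the assumptions and the theorems.

\subsection{The Scaled Update}\label{sec:update}
Fix $\gamma>0$ and write $\tn=\gamma^{-1}\nabla$. For example, if $f(\bv)=\ell(\gamma\bv)$ and the backward pass treats the inner derivative as $1$, then it returns $\nabla\ell(\gamma\bv)=\tn f(\bv)$. We consider
\begin{equation}\label{eq:update}
\bv^{t+1}=\bv^t-\eta^t\,\tn f^t(\bq^t),\qquad \Vert\bq^t-\bv^t\Vert_\infty\le\frac{\alpha}{2},
\end{equation}
where $f^t$ is drawn uniformly from $f_1,\dots,f_n$, independently of $(\bv^t,\bq^t)$. The update written in~\cite{fedbif} is the case $\gamma=1$, $\bq^t=\bv^t$. Rounding $\bv^t$ to the nearest grid point gives the update of~\cite{li2017training}.

\subsection{Convergence Analysis}\label{sec:convergence}
We keep the four assumptions of~\cite{fedbif}. As there, the first two concern the gradient that appears in the update.

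\begin{asmp}\label{asmp:grad}
For all $\bv$, $\frac1n\sum_i\Vert\tn f_i(\bv)\Vert^2\le G^2$.
\end{asmp}
\begin{asmp}\label{asmp:smooth}
Each $\tn f_i$ is $L$-Lipschitz.
\end{asmp}
\begin{asmp}\label{asmp:diam}
The point $\bv^*$ and the iterates of the $T$-step run lie in a set of diameter at most $D$.
\end{asmp}
\begin{asmp}\label{asmp:weights}
The weights that determine $\alpha$ satisfy $\Vert\mathbf{w}\Vert_\infty\le P$.
\end{asmp}

Assumption~\ref{asmp:weights} gives $\alpha\le P/2^{m-1}$, and hence $\Vert\bq^t-\bv^t\Vert\le\rho$. This is its only use.

\begin{thm}[Convex]\label{thm:1}
Let Assumptions~\ref{asmp:grad}--\ref{asmp:weights} hold, let $F$ be convex, and let $\eta^t=c/\sqrt t$ with $c>0$. Then, for every $T\ge1$,
\begin{equation}\label{eq:thm1}
\mathcal{E}_1\le\gamma\Big(\frac{D^2+2c^2G^2}{2c\sqrt T}+LD\rho\Big).
\end{equation}
In particular, $\mathcal{E}_1\le B_1$ whenever $\gamma\le\kappa$.
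\end{thm}

\begin{thm}[Non-convex]\label{thm:2}
Let Assumptions~\ref{asmp:grad}, \ref{asmp:smooth} and~\ref{asmp:weights} hold, and let $\eta^t=c/\sqrt T$ with $c>0$. Then, for every $T\ge1$,
\begin{equation}\label{eq:thm2}
\mathcal{E}_2\le\frac{\gamma\Delta}{c\sqrt T}+\gamma^2\Big(\frac{cLG^2}{2\sqrt T}+LG\rho\Big).
\end{equation}
In particular, $\mathcal{E}_2\le B_2$ whenever $\max(\gamma,\gamma^2)\le\kappa$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:main}. For the update as written, they give the stated bounds when $P\ge2^{m+1}$. With the normalization $\gamma=\kappa$, the right side of Eq.~(\ref{eq:thm1}) is exactly $B_1$ for all $m$ and $P$, and the right side of Eq.~(\ref{eq:thm2}) is at most $B_2$ when $P\le2^{m+1}$. This normalization accounts for the constants of~\cite{fedbif}, but it is not stated there, and we do not know whether it was intended.

The stated convex floor, of order $4^{-m}$, can also be obtained without rescaling.

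\begin{prop}\label{prop:quadratic}
In Eq.~(\ref{eq:thm1}), $LD\rho$ may be replaced by $L\rho^2/2$.
\end{prop}

For $\gamma=1$ this floor is $mdLP^2/2^{2m+1}$. It is at most the second term of $B_1$ when $D\ge\sqrt{md}$, for instance when the set in Assumption~\ref{asmp:diam} contains $\{0,1\}^{m\times d}$. In that case only the first term of $B_1$ needs correction. See Appendix~\ref{app:quadratic} for the proof.

\section{Counterexamples}\label{sec:examples}
This section shows that the conditions on $\gamma$ cannot be dropped. The proofs of Theorems~\ref{thm:1} and~\ref{thm:2} do not depend on it.

\subsection{Setup}\label{sec:setup}
\textbf{Losses.} For $R>0$, consider the convex Huber function
\[
H_R(\bv)=\begin{cases}\frac12\Vert\bv\Vert^2,&\Vert\bv\Vert\le R,\\[2pt] R\Vert\bv\Vert-\frac12R^2,&\Vert\bv\Vert>R.\end{cases}
\]
Its gradient is the projection onto the ball of radius $R$. In Sections~\ref{sec:failure} and~\ref{sec:scale} every $f_i$ equals $\gamma H_R$. Thus Assumptions~\ref{asmp:grad} and~\ref{asmp:smooth} hold with $G=R$ and $L=1$, and $\bv^*=0$.

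\textbf{Iterates.} We take $\bq^t=\bv^t$ and start at a multiple of a unit vector $\mathbf{e}$. Then $\bv^t=x^t\mathbf{e}$, where
\[
x^{t+1}=x^t-\eta^t\max\big(-R,\min(x^t,R)\big).
\]
Assumption~\ref{asmp:weights} does not restrict these runs, because Eq.~(\ref{eq:g}) takes values in $[-P,P]$ whatever the virtual bits are.

\subsection{Failure of the Stated Bounds}\label{sec:failure}
Take $\gamma=1$, $m=4$, $d=1$ and $P=R=1$, so that $\kappa=1/32$ and $\rho=1/8$. For any $T\ge1$, let $c=1/(4\sqrt T)$ and start at $x=1$. Each step multiplies $x$ by $1-\eta^t$. Hence $x$ stays in $[0,1]$, and we may take $D=1$.

\textbf{Convex Bound.} The learning rates sum to at most $2c\sqrt T=1/2$, so $x^t\ge1/2$ throughout the run. Therefore
\[
\mathcal{E}_1\ge\frac18>\frac{19}{256}\ge\frac1{32}\Big(2+\frac1{4T}+\frac18\Big)=B_1 .
\]

\textbf{Non-convex Bound.} The learning rates sum to $1/4$, so $x^t\ge3/4$. Since $\Delta=1/2$,
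\[
\mathcal{E}_2\ge\frac9{16}>\frac9{128}\ge\frac1{32}\Big(2+\frac1{8T}+\frac18\Big)=B_2 .
\]
The statement also fails without the restored $\nabla$, because $F(\bv^t)^2\ge81/1024>9/128$.

\subsection{Necessity of the Scale Conditions}\label{sec:scale}
Now fix any $m$, $d$, $P$ and $\gamma$. This fixes $\kappa$ and $\rho$.

\textbf{Convex Bound with $\gamma>\sqrt2\kappa$.} Take $T=1$, $R\ge1$, $x^1=D=R^2$ and $c=R/\sqrt2$. Then $x^2\in[0,D]$, and
\[
\mathcal{E}_1=\gamma\big(R^3-\tfrac12R^2\big),\qquad B_1=\kappa\big(\sqrt2R^3+\rho R^2\big).
\]
Hence $\mathcal{E}_1>B_1$ for large $R$.

\textbf{Non-convex Bound with $\gamma>\kappa$.} Take $c=1$ and $x^0=R(1+\sqrt T)$. Then $x^t\ge R$ for $t\le T$, so $\mathcal{E}_2=\gamma^2R^2$. Also $\Delta=\gamma R^2(\sqrt T+\frac12)$, which gives
\[
\frac{B_2}{R^2}=\kappa\Big(\gamma+\frac{\gamma+1}{2\sqrt T}+\frac{\rho}{R}\Big).
\]
As $R,T\to\infty$, this tends to $\kappa\gamma<\gamma^2$.

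\textbf{Non-convex Bound with $\gamma^2>\kappa$.} Take $c=2\sqrt T$ and $x^0=R$. Then $x^t=(-1)^tR$, so again $\mathcal{E}_2=\gamma^2R^2$, while
\[
\frac{B_2}{R^2}=\kappa\Big(\frac{\gamma}{4T}+1+\frac{\rho}{R}\Big).
\]
As $R,T\to\infty$, this tends to $\kappa<\gamma^2$. In the last two examples Assumption~\ref{asmp:diam} holds with $D=2x^0$.

\subsection{Effect of the Step Function}\label{sec:step}
One might instead impose convexity and smoothness on the loss as a function of the weights, and use the true forward pass of Eq.~(\ref{eq:g}). An exponentially small floor is impossible under this reading too.

\begin{prop}\label{prop:step}
Let $m\ge3$ and $\alpha=P/2^{m-1}$, and train all bits by straight-through SGD. Suppose that a weight starts in $[0,P/2)$. Then, for any losses and learning rates, neither an iterate nor an average of iterates of its virtual bits encodes a value in $[-P/2,0)$.
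\end{prop}

Appendix~\ref{app:step} gives the proof. Consider the loss $\ell(w)=\frac12(w+P/4)^2$ of such a weight. Its minimizer $-P/4$ is representable, yet the excess loss is at least $P^2/32$ for all $T$ and all $m\ge3$.

To compare this with $B_1$, let $P=1$ and $d=2$. The first weight starts at $0$. The second equals $-1$, which fixes $\alpha$, and does not enter the loss. Start all virtual bits in $[-\frac1{20},\frac1{20}]$, and let $c\le\frac1{25}$. The first weight $w$ is nonnegative when $v_{m-1}>0$, and is below $-\frac12$ otherwise, by Proposition~\ref{prop:step}. Since $|\ell'(w)|\le\frac54$, each step lowers a positive $v_{m-1}$, and raises a nonpositive one, by at most $\frac1{20}$. Thus $|v_{m-1}|\le\frac1{20}$ at all times. The other virtual bits of $w$ receive the same increments, so all virtual bits stay in $[-\frac3{20},\frac3{20}]$.

This cube contains a minimizer and has diameter $D=0.3\sqrt{2m}$. Even with $L=\sqrt m$ and $G=\frac54\sqrt m$, which count all $m$ copies of the gradient,
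\[
\lim_{T\to\infty}B_1=\frac{0.3\,m^{3/2}}{4^m}<\frac1{32}\le\mathcal{E}_1\qquad(m\ge3).
\]
This example concerns the setting of the two theorems, in which all bits are activated. It does not apply to the default FedBiF protocol, which trains one bit per round, and it does not contradict the experiments of~\cite{fedbif}.

\section{Conclusion and Future Work}\label{sec:conclusion}
The two convergence bounds stated for bits freezing are false without a condition on the scale of the gradient. With that condition, both follow from one descent inequality, with their constants unchanged. Two questions remain. We have not decided whether $\mathcal{E}_1\le B_1$ always holds in the window $\kappa<\gamma\le\sqrt2\kappa$. More importantly, neither the original theorems nor ours cover the federated protocol with one activated bit. By Proposition~\ref{prop:step}, a floor that decreases with $m$ would have to rely on features absent from the analyzed iteration, such as freezing bits or resetting the virtual bits between rounds.

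\appendices
\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}\label{app:main}
Let $\Psi$ have a $K$-Lipschitz gradient with $\Vert\nabla\Psi(\bv^t)\Vert\le M$, and put $\psi_t=\E\Psi(\bv^t)$. All expectations are finite, since the steps are bounded. Integrating $\nabla\Psi$ along a segment gives the descent inequality
\[
\Psi(\bv-\eta\mathbf{u})\le\Psi(\bv)-\eta\langle\nabla\Psi(\bv),\mathbf{u}\rangle+\tfrac12K\eta^2\Vert\mathbf{u}\Vert^2 .
\]
Given $(\bv^t,\bq^t)$, the direction $\mathbf{u}=\tn f^t(\bq^t)$ has second moment at most $G^2$, and its mean $\tn F(\bq^t)$ is within $L\rho$ of $\tn F(\bv^t)$. Taking expectations, we obtain
\begin{multline}\label{eq:key}
\gamma^{-1}\,\E\langle\nabla\Psi(\bv^t),\nabla F(\bv^t)\rangle\\
\le\frac{\psi_t-\psi_{t+1}}{\eta^t}+\frac{K\eta^tG^2}{2}+ML\rho .
\end{multline}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\Psi(\bv)=\frac12(\Vert\bv-\bv^*\Vert^2-D^2)$, so that $K=1$, $M=D$ and $-D^2/2\le\psi_t\le0$. Apply convexity on the left of Eq.~(\ref{eq:key}). On the right, use $\sqrt t\,\psi_t\le\sqrt{t-1}\,\psi_t$ and $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$. This gives
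\begin{multline*}
\gamma^{-1}\,\E\big[F(\bv^t)-F(\bv^*)\big]\le\frac{\sqrt{t-1}\,\psi_t-\sqrt t\,\psi_{t+1}}{c}\\
+cG^2\big(\sqrt t-\sqrt{t-1}\big)+LD\rho .
\end{multline*}
Summed over $t=1,\dots,T$, the right side telescopes to at most $\sqrt T\,(D^2/(2c)+cG^2)+TLD\rho$. Dividing by $T$ and using $F(\bar{\bv}^T)\le\frac1T\sum_tF(\bv^t)$ gives Eq.~(\ref{eq:thm1}). The last claim follows from Eq.~(\ref{eq:B1}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $\Psi=F$, so that $K=\gamma L$ and, by Jensen's inequality, $M=\gamma G$. Averaging Eq.~(\ref{eq:key}) over $t=0,\dots,T-1$ and using $\psi_0-\psi_T\le\Delta$ gives Eq.~(\ref{eq:thm2}). The last claim follows from Eq.~(\ref{eq:B2}).
\end{proof}

\section{Proof of Proposition~\ref{prop:quadratic}}\label{app:quadratic}
Smoothness and convexity at $\bq^t$ give
\begin{align*}
F(\bv^t)-F(\bq^t)&\le\langle\nabla F(\bq^t),\bv^t-\bq^t\rangle+\tfrac12\gamma L\rho^2,\\
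F(\bq^t)-F(\bv^*)&\le\langle\nabla F(\bq^t),\bq^t-\bv^*\rangle .
\end{align*}
Adding them and dividing by $\gamma$, we obtain
\[
\gamma^{-1}\big[F(\bv^t)-F(\bv^*)\big]\le\langle\bv^t-\bv^*,\tn F(\bq^t)\rangle+\tfrac12L\rho^2 .
\]
In the derivation of Eq.~(\ref{eq:key}), keep the mean $\tn F(\bq^t)$ on the left, so that the term $ML\rho$ does not arise. Now repeat the proof of Theorem~\ref{thm:1}, using the last display in place of its first appeal to convexity. This replaces $LD\rho$ by $L\rho^2/2$. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
Write $b_i=h(v_i)$. By Eq.~(\ref{eq:g}),
\[
g(\bv)=-P+Pb_{m-1}+\tfrac{P}{2}b_{m-2}+r,\qquad 0\le r<\tfrac P2 .
\]
The weight therefore lies in $[0,P/2)$ exactly when $(b_{m-1},b_{m-2})=(1,0)$, and in $[-P/2,0)$ exactly when this pair is $(0,1)$. In particular, $v_{m-1}-v_{m-2}>0$ at the start. All virtual bits of one weight receive the same straight-through gradient. Hence this difference has the same positive value at every iterate and at every average of iterates. The pair $(0,1)$ would require it to be negative. \qed

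\end{document}
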